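# Sequential Regularity and the Sample Complexity of Learning to Learn In-Context

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learners are often modeled as functions that are Lipschitz in the Wasserstein distance between contexts. On its own this regularity is weak: competing with all such learners on $k$ shots can take exponentially many tasks. We study what happens when the process that generates the data is regular too.

Suppose that documents of length $k+1$ come from an unknown decoder, of any size, whose next-token distribution is $L$-Lipschitz at every position. We determine how many documents are needed to learn the last next-token distribution to Wasserstein error $\varepsilon\in[1/k,1/16]$, in the worst case over metric vocabularies of size polynomial in $k$. For fixed $L$, the logarithm of this number is

$$\varepsilon^{-1}+k^{1-1/L}\varepsilon^{-1/L},$$

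up to factors and additive terms polylogarithmic in $k$. At fixed accuracy, quasi-polynomially many documents therefore suffice when $L\le1$, and stretched-exponentially many are necessary for every $L>1$. The same threshold and exponent in $k$ govern few-shot meta-learning against Lipschitz predictors, when the task distribution is within a small fixed lifted Wasserstein distance of such a decoder. No assumption is made on the dimension of the task distribution. The results are statistical, and our learners are not computationally efficient.

## 1 Introduction

Transformers trained to predict the next token can solve a new task from a few demonstrations in the prompt [Brown et al., 2020]. Meta-training on a distribution of tasks produces the same ability [Kirsch et al., 2022, Müller et al., 2022], which is often described as implicit Bayesian inference [Xie et al., 2022]. A basic statistical question is how much pretraining data it requires.

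Mroueh [2023] proposed a framework for this question that does not count parameters. The learner is a Wasserstein-Lipschitz function of the empirical measure of its context. In the idealized version of that framework, the excess risk after $m$ tasks contains a term $m^{-1/s}$, where $s$ is the Wasserstein dimension of the task distribution. That paper ends with two problems. One is to understand the role of regularity in decoders pretrained by next-token prediction. The other is to measure the complexity of transformers by coverings in the Wasserstein geometry.

Liu et al. [2026] extended the framework to autoregressive and masked objectives, again with the term $m^{-1/s}$. Furuya et al. [2026] treated regular causal maps without a dimension assumption on the data distribution, and obtained a rate logarithmic in the sample size. These guarantees need either a low-dimensional family of tasks or an enormous sample.

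A decoder, however, generates its own inputs. If a regular decoder fits the data, then the contexts on which we must predict were themselves produced by regular steps. This suggests two questions: *Does regularity along the whole document reduce the number of tasks needed? How does the answer depend on the Lipschitz constant?*

Our contributions are as follows.

1. In Section 3 we prove a covering theorem that holds simultaneously under the laws of all regular decoders. We deduce the sample complexity of next-token prediction, with a matching lower bound and a transition at $L=1$.
2. In Section 4 we obtain matching bounds for few-shot meta-learning, for task distributions close to a regular decoder. At fixed accuracy and polynomial vocabulary size, the logarithm of the number of tasks falls from $\Omega(k)$ to $k^{1-1/L+o(1)}$ for $L>1$, and is polylogarithmic for $L\le1$.
3. In Section 5 we apply the theory to Bayesian inference. For every fully supported prior on the labelings of $N$ points with bounded total influence, polynomially many tasks suffice to learn the posterior predictive on $O(N)$ shots to any fixed accuracy.

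Proofs and further discussion of earlier work are in Appendix A.

## 2 Preliminaries on Optimal Transport

Let $(\mathcal Z,d_{\mathcal Z})$ be a compact metric space of tokens, of diameter at most $1$. Let $W_1$ be the Wasserstein distance on $\mathcal P(\mathcal Z)$.

**Assumption 1.** *For some $d\ge1$ and every $\eta\in(0,1]$, the space $\mathcal Z$ has an $\eta$-net with at most $(3/\eta)^d$ points.*

This holds for subsets of a $d$-dimensional normed space, and for every vocabulary of at most $3^d$ tokens. We call $\mathcal Z$ *discrete* if distinct tokens are at distance $1$. In that case $W_1$ is the total variation distance.

Fix $k\ge2$ and put $n=k+1$. A *document* is a point $z\in\mathcal Z^n$, and $\hat\rho_j(z)=\frac1j\sum_{i\le j}\delta_{z_i}$. We compare laws of documents by the lifted distance

$$\mathcal W(\pi,\pi')=\min\ \mathbb E\big[W_1(\hat\rho_k(Z),\hat\rho_k(Z'))+d_{\mathcal Z}(Z_n,Z_n')\big],\tag{1}$$

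where the minimum is over couplings of $Z\sim\pi$ and $Z'\sim\pi'$. The cost in (1) is at most $\sum_iw_i\,d_{\mathcal Z}(Z_i,Z_i')$, where

$$w=(1/k,\dots,1/k,1)\in\mathbb R^n.$$

We write $C,c$ for positive absolute constants, and indicate any dependence on parameters by subscripts.

## 3 Learning to Predict the Next Token: Sequential Setting

A *decoder* is a sequence $p=(p_1,\dots,p_n)$ of kernels $p_j:\mathcal Z^{j-1}\to\mathcal P(\mathcal Z)$. Sampling $Z_j\sim p_j(Z_{<j})$ in order defines a law $\pi_p$ on documents.

**Definition 1 (Sequential regularity).** *Let $A$ be a nonnegative, strictly lower triangular $n\times n$ matrix. A decoder is $A$-regular if, for all $j,z,z'$,*

$$W_1(p_j(z),p_j(z'))\le\sum_{i<j}A_{ji}\,d_{\mathcal Z}(z_i,z_i').\tag{2}$$

*It is $L$-regular if (2) holds with $A_{ji}=L/(j-1)$.*

A decoder is $L$-regular whenever each $p_j$ is an $L$-Lipschitz function of $\hat\rho_{j-1}$ in $W_1$. Definition 1 also allows dependence on the order of the tokens, and it places no restriction on the architecture.

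The error of a kernel $h:\mathcal Z^k\to\mathcal P(\mathcal Z)$ is

$$\operatorname{err}_p(h)=\mathbb E_{Z\sim\pi_p}W_1\big(h(Z_{\le k}),p_n(Z_{\le k})\big).$$

Earlier positions are covered by truncating the documents.

The matrix $\Gamma=(\mathrm{Id}-A)^{-1}=\sum_{t\ge0}A^t$ bounds how perturbations spread through a document. For $\varepsilon\in(0,1)$ define

$$\alpha=(\Gamma^2)^{\top}w,\qquad I_\varepsilon=\sum_{i=1}^n\min\{1,\alpha_i/\varepsilon\},\qquad \Phi_\varepsilon=I_\varepsilon\,d^2\log^2\frac{nd\|\alpha\|_1}{\varepsilon}.$$

If $\mathcal Z$ is discrete, one may instead take $\Phi_\varepsilon=I_\varepsilon\log(n|\mathcal Z|\|\alpha\|_1/\varepsilon)$. The quantity $I_\varepsilon$ is an effective number of influential positions.

**Theorem 1 (Coverings under all regular decoders).** *Under Assumption 1, the following hold for every $A$ and every $\varepsilon\in(0,1)$.*

1. *There is a list $\mathcal H$ of kernels, with $\log|\mathcal H|\le e^{C\Phi_\varepsilon}$, such that every $A$-regular $p$ satisfies $\min_{h\in\mathcal H}\operatorname{err}_p(h)\le\varepsilon$.*
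2. *Let $K\ge1$, and let $\mathcal F$ be any class of functions $f:\mathcal Z^n\to[0,1]$ with $|f(z)-f(z')|\le K\sum_iw_i\,d_{\mathcal Z}(z_i,z_i')$. There is a subclass $\mathcal F_0$, with $\log|\mathcal F_0|\le e^{C\Phi_\varepsilon}$, such that for every $A$-regular $p$ and every $f\in\mathcal F$,*
$$\min_{f_0\in\mathcal F_0}\mathbb E_{\pi_p}|f-f_0|\le2K\varepsilon.$$

Neither list depends on $p$, so a learner can fix them before seeing any data.

The main step of the proof attaches a noise operator to an arbitrary autoregressive law. The traces of its powers are at most those of the usual noise operator on a product space, so it has few large eigenvalues. When the law is regular, the operator moves documents only slightly, and Lipschitz functions lie close to its top eigenspace.

**Corollary 1.** *Under Assumption 1, there is a learner that uses at most $e^{C\Phi_\varepsilon}$ independent documents from $\pi_p$ and returns $\hat h$ with $\mathbb E\operatorname{err}_p(\hat h)\le\varepsilon$, for every $A$-regular $p$.*

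Let $m^*(\mathcal Z,k,L,\varepsilon)\ge1$ be the least number of documents with which some learner achieves expected error at most $\varepsilon$ for all $L$-regular decoders. Put

$$\Lambda_\varepsilon=\varepsilon^{-1}+k^{1-1/L}\varepsilon^{-1/L}.$$

**Theorem 2 (Sample complexity of next-token prediction).** *Fix $L>0$.*

*(a) Under Assumption 1, for every $\varepsilon\in(0,1)$,*
$$\log m^*\le C_L\,\Lambda_\varepsilon\,d^2\log^4(kd/\varepsilon).$$
*If $L<1$ and $\mathcal Z$ is discrete, then $m^*\le(k|\mathcal Z|/\varepsilon)^{C_L/\varepsilon}$.*

*(b) For every sufficiently large $k$ there is a metric vocabulary with at most $k^{13}$ tokens on which, for all $\varepsilon\in[1/k,1/16]$,*
$$\log m^*\ge c_L\,\Lambda_\varepsilon-16\log k.$$
*For $L\ge1$ this holds even for decoders whose kernels are $L$-Lipschitz functions of the empirical measure of the context.*

The vocabulary in (b) has $d=O(\log k)$. The two bounds therefore identify the exponents of both $k$ and $\varepsilon$.

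These exponents have a simple interpretation. A change in token $i$ can alter about $(k/i)^L$ later tokens. This is an $\varepsilon$ fraction of the document when $i\le k^{1-1/L}\varepsilon^{-1/L}$. The lower bound uses these early tokens to select among exponentially many unrelated continuations. The upper bound shows that no regular decoder is much harder to learn.

**Remark 1.** The vocabulary in (b) carries a star metric with distances $1/2$ and $1$. For the discrete metric the same decoders are $2L$-regular. Hence (b) also holds on a discrete vocabulary, with $L/2$ in place of $L$ in $\Lambda_\varepsilon$.

## 4 Learning to Learn In-Context: Few Shots Setting

We now take the setting of Mroueh [2023] with scalar labels. Tokens are pairs $z=(x,y)\in\mathcal Z\subset\mathcal X\times[0,1]$, and $d_{\mathcal X}(x,x')\le d_{\mathcal Z}(z,z')$. A task is a measure $\rho\in\mathcal P(\mathcal Z)$ drawn from a meta-distribution $\mathbb P$. The $k$ demonstrations and the test example form a document with law $\pi_{\mathbb P}=\int\rho^{\otimes n}d\mathbb P(\rho)$. The $k$-shot risk of $f:\mathcal P(\mathcal Z)\times\mathcal X\to[0,1]$ is

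$$\mathcal R_{k,\mathbb P}(f)=\mathbb E_{Z\sim\pi_{\mathbb P}}V\big(Y_n,f(\hat\rho_k(Z),X_n)\big).$$

**Assumption 2.** *The loss $V$ takes values in $[0,1]$ and is $1$-Lipschitz in the prediction. For some $K\ge1$, every $f\in\mathcal F$ satisfies*

$$|f(\rho,x)-f(\rho',x')|\le K\big(W_1(\rho,\rho')+d_{\mathcal X}(x,x')\big).\tag{3}$$

For example, $\mathcal F$ may contain all encoder transformers that satisfy (3), of every width and depth.

**Assumption 3.** *There is an $L$-regular decoder $p$ with $\mathcal W(\pi_{\mathbb P},\pi_p)\le\delta$.*

The law $\pi_{\mathbb P}$ is invariant under permutations, while $\pi_p$ need not be. The distance (1) ignores the order of the demonstrations and so allows the two to be compared. The decoder $p$ is unknown to the learner.

**Theorem 3 (Generalization to unseen tasks).** *Under Assumptions 1 and 2, for every $L>0$ and $\varepsilon\in(0,1)$ there is a subclass $\mathcal F_0\subset\mathcal F$ with*

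$$\log|\mathcal F_0|\le\exp\big(C_L\Lambda_\varepsilon d^2\log^4(kd/\varepsilon)\big)$$

*and the following property. Let $\hat f$ minimize the empirical risk over $\mathcal F_0$, using $m$ independent tasks with $k+1$ examples each. For every $\mathbb P$ satisfying Assumption 3,*

$$\mathbb E\,\mathcal R_{k,\mathbb P}(\hat f)\le\inf_{f\in\mathcal F}\mathcal R_{k,\mathbb P}(f)+2K(\varepsilon+\delta)+\sqrt{\frac{2\log(2|\mathcal F_0|)}{m}}.$$

The bound involves neither the dimension of $\mathbb P$ nor the rate $k^{-1/d}$ at which empirical measures converge.

**Theorem 4 (Necessary number of tasks).** *Fix $L>1$ and $\delta\in(0,1)$, and let $k$ be sufficiently large. Take the absolute loss, and let $\mathcal F$ contain all predictors satisfying (3) with $K=1$. There is a metric vocabulary with at most $k^{13}$ tokens on which the following hold for every learner, even one that sees each training task in full.*

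*(a) If $\log m\le c_{L,\delta}\,k^{1-1/L}$, its expected excess risk over $\mathcal F$ is at least $1/4$ for some $\mathbb P$ satisfying Assumption 3.*

*(b) If $\log m\le ck$, its expected excess risk over $\mathcal F$ is at least $1/4$ for some unrestricted $\mathbb P$.*

For fixed $\delta\le1/20$, Theorem 3 matches part (a) up to a polylogarithmic factor in $\log m$. Part (b) shows that the improvement requires an assumption on the data. Regularity of the predictor alone does not give it.

## 5 Regular Priors and Implicit Bayesian Inference

If $\pi_{\mathbb P}=\pi_p$, then $p_n(Z_{\le k})$ is the posterior predictive $\mathbb E[\rho\mid Z_{\le k}]$. Corollary 1 and Theorem 2(a) then bound the number of tasks needed to learn Bayesian inference under an unknown prior.

The critical value $L=1$ arises naturally here. A map from contexts to predictive distributions that returns each of two distinct tasks unchanged has Lipschitz constant at least $1$. Under a Dirichlet process with mass $\lambda$ and base measure $\mu$, the posterior predictive is $(\lambda\mu+j\hat\rho_j)/(\lambda+j)$ [Blackwell and MacQueen, 1973]. This decoder is $1$-regular in every metric.

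The theory also covers priors with no parametric form. Let $\mathcal Z=[N]\times\{0,1\}$ be discrete, with $N\ge2$. A labeling $g\in\{0,1\}^N$ defines the task in which $x$ is uniform and $y=g(x)$. Say that a fully supported prior on labelings has *total influence at most $\kappa$* if

$$\sum_{x'\in[N]}\Big|\mathbb E[g(x')\mid\tau,\ g(x)=1]-\mathbb E[g(x')\mid\tau,\ g(x)=0]\Big|\le\kappa$$

for every partial labeling $\tau$ and every $x$ that $\tau$ leaves unlabeled. This is the row-sum form of the spectral independence condition of Anari et al. [2020].

**Proposition 1 (Polynomially many tasks).** *Let $k\le\beta N$ and $\varepsilon\in(0,1)$. A single learner, using at most $(N/\varepsilon)^{C_{\kappa,\beta}/\varepsilon}$ tasks with $k+1$ examples each, estimates the $k$-shot posterior predictive to expected total variation error $\varepsilon$ for every fully supported prior of total influence at most $\kappa$.*

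Proposition 1 cannot be obtained by arguing that an unseen task is close to a training task. The uniform prior has $\kappa=1$. Under it, a fresh task is at distance at least $1/4$ from all $m$ training tasks, except with probability at most $me^{-N/8}$.

## 6 Conclusion

When the data come from a regular decoder, its Lipschitz constant determines the worst-case number of pretraining documents, whatever the size of the model. For polynomial vocabularies and fixed accuracy, this number is at most quasi-polynomial for $L\le1$, and is $\exp(k^{1-1/L+o(1)})$ for $L>1$. The same coverings control few-shot meta-learning near such a decoder.

Three questions remain open. Our learners search large finite lists, and we do not know whether an efficient algorithm attains these bounds. General Lipschitz estimates for attention [Vuckovic et al., 2021] can far exceed $1$, and we make no claim about where trained models lie. Finally, Theorem 4(a) uses $\delta>0$. For exactly exchangeable regular decoders our upper bounds hold, but we have not shown that they are tight.

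## A Supplementary Material

### A.1 Related Work: Noise Stability and Couplings

Bounds in terms of the size of the architecture, such as those of Yang et al. [2026], are complementary to ours, which allow models of any size.

**Noise stability.** Under a product measure, noise-stable functions are close to low-degree polynomials. The use of this fact in learning goes back to Linial et al. [1993] and Klivans et al. [2004]. Bizeul and Klartag [2025] study the entropy and learning of Lipschitz functions under log-concave measures. Chandrasekaran et al. [2026] study low-degree approximation under dependent distributions. We work with the top eigenspace of an operator that depends on the unknown law, and we remove that dependence by building the covering one position at a time. Counting eigenvalues through the trace of a power is a standard device, used for instance by Arora et al. [2010].

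**Couplings.** Influence matrices and step-by-step couplings are classical tools for uniqueness and concentration [Dobrushin, 1970, Marton, 1996, Djellout et al., 2004]. Lemma 2 below derives a trace bound from such a coupling. For integer $L\ge2$, the exponent $1-1/L$ also describes the number of descendants of a vertex in a random recursive graph of outdegree $L$ [Janson, 2024]. We do not use that result.

### A.2 Proofs of Section 3

Optimal couplings and Kantorovich potentials are always chosen measurably, which is possible because $\mathcal Z$ is compact. Inequalities between vectors are coordinatewise. Since $\alpha\ge w$, we have $I_\varepsilon\ge1$ and $\|\alpha\|_1\ge2$.

**Rounding.** Let $\eta\in(0,1)$, to be chosen in (4). Let $\mathcal Z_0$ be an $(\eta/2)$-net of size $D\le(6/\eta)^d$. In the discrete case take $\mathcal Z_0=\mathcal Z$. Let $\mathcal Q$ be the set of probability measures on $\mathcal Z_0$ whose masses are multiples of $1/Q$, where $Q=\lceil2D/\eta\rceil$.

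Then $|\mathcal Q|\le(Q+1)^D$. Every $\nu\in\mathcal P(\mathcal Z)$ has a rounding $\nu^\flat\in\mathcal Q$ with $W_1(\nu,\nu^\flat)\le\eta$, obtained by moving its mass to the net and rounding the masses.

**Lemma 1 (Embedding).** *There is a map $\Psi:\mathcal Q\to\mathbb R^r$, with $r\le CD\log(2D/\eta)$, such that $\|\Psi\|^2\le\Delta$ and*

$$W_1(\nu,\nu')\le\|\Psi(\nu)-\Psi(\nu')\|^2\le\Delta\,W_1(\nu,\nu').$$

*Here $1\le\Delta\le C\log(2D)$, and $\Delta\le C$ in the discrete case. The same holds for the grid $\{0,1/Q,\dots,1\}$ with its usual distance.*

*Proof.* By Fakcharoenphol et al. [2004], every metric on $D$ points is dominated by a random tree metric whose expected distances are at most $C\log(2D)$ times the original ones. On a tree, the Wasserstein distance is $\sum_e\operatorname{length}(e)\,|\nu(e^\downarrow)-\nu'(e^\downarrow)|$, where $e^\downarrow$ is the set of points below the edge $e$. Averaging over the tree gives an $L^1$ metric between $W_1$ and $C\log(2D)W_1$, as in Charikar [2002]. The discrete case and the grid already have $L^1$ metrics.

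Since $|a-b|=\|\mathbf 1_{[0,a]}-\mathbf 1_{[0,b]}\|_{L^2}^2$ for $a,b\ge0$, these metrics are squared Hilbert distances. By Johnson and Lindenstrauss [1984], any $M$ points of a Hilbert space map to dimension $C\log(2M)$ with squared distances preserved within a factor $2$. Apply this, rescale, and translate one point to the origin. ∎

Choose $\eta$ so that

$$\Delta\,\eta\,\|\alpha\|_1\le\varepsilon/100.\tag{4}$$

In general $\Delta\le Cd/\sqrt\eta$, so $\eta=(c\varepsilon/(d\|\alpha\|_1))^2$ works. In the discrete case take $\eta=c\varepsilon/\|\alpha\|_1$.

The next lemma does not assume regularity.

**Lemma 2 (Noise operator).** *Let $\mu$ be a law on $\mathcal Z_0^j$ generated by kernels $\mu_1,\dots,\mu_j$, and let $q\in[0,1]^j$. There is a Markov operator $T$, self-adjoint on $L^2(\mu)$, such that for every integer $t\ge1$,*

$$\operatorname{tr}T^t\le\prod_{i=1}^j\big(1+(D-1)(1-q_i)^t\big).\tag{5}$$

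*Moreover, if $Z\sim\mu$ and $Z'\sim T(Z,\cdot)$, then*

$$\mathbb E\,d_{\mathcal Z}(Z_i,Z_i')\le q_i+\mathbb E\,W_1\big(\mu_i(Z_{<i}),\mu_i(Z'_{<i})\big).\tag{6}$$

*Proof.* For prefixes $u,v\in\mathcal Z_0^{i-1}$, choose an optimal coupling $\gamma_{u,v}$ of $\mu_i(u)$ and $\mu_i(v)$. Make the choices so that $\gamma_{v,u}$ is the transpose of $\gamma_{u,v}$, using the diagonal coupling when $u=v$. Write $\gamma_{u,v}(a,b)=\mu_i(u)(a)P_{u,v}(a,b)$ with $P_{u,v}$ a stochastic matrix. Define

$$\tilde P_{u,v}=(1-q_i)P_{u,v}+q_i\,\mathbf 1\mu_i(v)^\top,\qquad T(z,z')=\prod_{i=1}^j\tilde P_{z_{<i},z'_{<i}}(z_i,z_i').$$

Summing over $z'_j,\dots,z'_1$ in that order shows that $T$ is stochastic. Also,

$$\mu(z)T(z,z')=\prod_{i=1}^j\Big[(1-q_i)\gamma_{z_{<i},z'_{<i}}(z_i,z'_i)+q_i\,\mu_i(z_{<i})(z_i)\,\mu_i(z'_{<i})(z'_i)\Big].$$

This expression is symmetric in $z,z'$, so $T$ preserves the support of $\mu$ and is self-adjoint on $L^2(\mu)$. Its $i$th factor is the conditional law of $(Z_i,Z_i')$ given both prefixes, which proves (6).

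The trace on $L^2(\mu)$ is at most the full matrix trace

$$\sum_{z^1,\dots,z^t}\ \prod_{s=1}^tT(z^s,z^{s+1}),\qquad z^{t+1}=z^1.$$

Fix the first $j-1$ coordinates of every $z^s$. Summing the $j$th factors over the last coordinates gives $\operatorname{tr}(\tilde P_1\cdots\tilde P_t)$, where $\tilde P_s=\tilde P_{z^s_{<j},z^{s+1}_{<j}}$.

Expand this product as a convex combination of $2^t$ products of stochastic matrices. One term has weight $(1-q_j)^t$, contains only matrices of the form $P_{u,v}$, and has trace at most $D$. Every other term contains a factor with identical rows. Such a term is itself a stochastic matrix with identical rows, so its trace is $1$. Hence

$$\operatorname{tr}(\tilde P_1\cdots\tilde P_t)\le1+(D-1)(1-q_j)^t.$$

This bound does not depend on the prefixes. Repeating the argument for coordinates $j-1,\dots,1$ proves (5). ∎

**Choice of noise.** Set $q_i=0$ if $\alpha_i\ge\varepsilon$, and $q_i=1/(100\Delta I_\varepsilon)$ otherwise. At most $I_\varepsilon$ coordinates have $q_i=0$, and

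$$\alpha\cdot q\le\varepsilon/(100\Delta).\tag{7}$$

Let $t$ be the least even integer above $100\Delta I_\varepsilon\log(nD)$. By (5), $\operatorname{tr}T^t\le D^{I_\varepsilon}(1+1/n)^n$. Since $t$ is even, the number of eigenvalues of $T$ that are at least $1/2$ is at most

$$R:=e\,2^tD^{I_\varepsilon}\le(nD)^{C\Delta I_\varepsilon}.$$

Call $g=(g_1,\dots,g_j)$ a *regular prefix* if its kernels satisfy (2). Let $\pi_g^\flat$ be the law on $\mathcal Z_0^j$ generated by the rounded kernels $g_i(z)^\flat$. Put

$$b=\Gamma(q+2\eta\mathbf 1),\qquad\text{so that}\qquad b=q+2\eta\mathbf 1+Ab.$$

Apply Lemma 2 to $\pi_g^\flat$. Then (2), (6) and induction on $i$ give

$$\mathbb E\,d_{\mathcal Z}(Z_i,Z_i')\le b_i.\tag{8}$$

**Lemma 3 (Covering under one law).** *Let $g$ be a regular prefix of length $j\in\{0,\dots,n\}$, and let $a\in\mathbb R_+^j$. Consider any family of maps $h:\mathcal Z^j\to\mathcal P(\mathcal Z)$ with $W_1(h(z),h(z'))\le\sum_ia_i\,d_{\mathcal Z}(z_i,z_i')$. It has a subfamily of size at most $M=(3/\sqrt\eta)^{Rr}$ in which every $h$ has a representative $h_0$ satisfying*

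$$\mathbb E_{\pi_g^\flat}W_1(h,h_0)\le10\Delta\Big(\sum_{i\le j}a_ib_i+2\eta\Big).$$

*The same holds for maps into $[0,1]$.*

*Proof.* Put $F_h(z)=\Psi(h(z)^\flat)$ and $\sigma^2=\Delta(\sum_ia_ib_i+2\eta)$. Norms of functions are taken in $L^2(\pi_g^\flat;\mathbb R^r)$. Let $\Pi$ project each coordinate onto the eigenspaces of $T$ with eigenvalue at least $1/2$. By the spectral theorem, Lemma 1 and (8),

$$\|F_h-\Pi F_h\|^2\le2\langle F_h,(\mathrm{Id}-T)F_h\rangle=\mathbb E\|F_h(Z)-F_h(Z')\|^2\le\sigma^2.$$

The vectors $\Pi F_h$ lie in a ball of radius $\sqrt\Delta$ in a space of dimension at most $Rr$. Choose a maximal subfamily whose projections are pairwise more than $\sqrt{\Delta\eta}$ apart. Comparing volumes shows that it has at most $M$ members.

By maximality, every $h$ has a representative with $\|F_h-F_{h_0}\|\le2\sigma+\sqrt{\Delta\eta}\le3\sigma$. Lemma 1 then gives $\mathbb E\,W_1(h,h_0)\le9\sigma^2+2\eta\le10\sigma^2$. For maps into $[0,1]$, round to the grid instead. ∎

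**Proof of Theorem 1.** We build a tree of regular prefixes, with the empty prefix as root. At a node of length $j-1$, apply Lemma 3 to the family of all kernels satisfying row $j$ of (2). Append each representative to obtain a child. The tree has depth $n$ and at most $M^n$ leaves, and it does not depend on $p$.

Let $p$ be $A$-regular. Descend the tree, taking for $g_j$ the representative of $p_j$ at the current node. Then

$$\mathbb E_{\pi_g^\flat}W_1(p_j,g_j)\le10\Delta\big((Ab)_j+2\eta\big)\le10\Delta b_j.\tag{9}$$

Generate $Z\sim\pi_p$ and $\tilde Z\sim\pi_g^\flat$ together, using at step $j$ an optimal coupling of $p_j(Z_{<j})$ and $g_j(\tilde Z_{<j})^\flat$. Put $e_j=\mathbb E\,d_{\mathcal Z}(Z_j,\tilde Z_j)$. Passing through $p_j(\tilde Z_{<j})$ and $g_j(\tilde Z_{<j})$ gives

$$e_j\le(Ae)_j+10\Delta b_j+\eta\le(Ae)_j+11\Delta b_j.$$

Hence $e\le\bar e:=11\Delta\Gamma b$. By (4) and (7),

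$$w\cdot\bar e=11\Delta\big(\alpha\cdot q+2\eta\|\alpha\|_1\big)\le\varepsilon/2.\tag{10}$$

For part 1, let $\mathcal H$ consist of the last kernels of the leaves. Both $p_n$ and $g_n$ satisfy (2), so (9) and (10) give

$$\operatorname{err}_p(g_n)\le2(Ae)_n+10\Delta b_n\le2\bar e_n\le\varepsilon.$$

For part 2, apply Lemma 3 to $\mathcal F$ at every leaf, with $a=Kw$. Let $\mathcal F_0$ be the union of the resulting subfamilies. At the leaf $g$ chosen above, every $f$ has a representative with

$$\mathbb E_{\pi_g^\flat}|f-f_0|\le10\Delta(Kw\cdot b+2\eta)\le Kw\cdot\bar e+20\Delta\eta\le K\varepsilon.$$

Replacing $\pi_g^\flat$ by $\pi_p$ adds at most $2Kw\cdot e\le K\varepsilon$.

Both lists have logarithmic size at most $(n+1)Rr\log(3/\sqrt\eta)$. With our choice of $\eta$, both $\Delta$ and $\log(nD)$ are at most $Cd\log(nd\|\alpha\|_1/\varepsilon)$. The logarithmic size is therefore at most $e^{C\Phi_\varepsilon}$. In the discrete case use $\Delta\le C$ and $D=|\mathcal Z|$. ∎

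**Proof of Corollary 1.** We use minimum distance selection in the manner of Yatracos [1985]. Take the list $\mathcal H$ at accuracy $\varepsilon/4$. For each pair $h,h'\in\mathcal H$ and each context $z$, choose a $1$-Lipschitz function $\varphi_{h,h'}(z,\cdot):\mathcal Z\to[0,1]$ whose integral against $h(z)-h'(z)$ equals $W_1(h(z),h'(z))$.

For such a $\varphi$ and any $h\in\mathcal H$, consider the statistic

$$\int\varphi(Z_{\le k},\cdot)\,dh(Z_{\le k})-\varphi(Z_{\le k},Z_n)\in[-1,1].$$

Let $U(\varphi,h)$ be its mean and $\hat U(\varphi,h)$ its sample average. Then $|U(\varphi,h)|\le\operatorname{err}_p(h)$. By Hoeffding's lemma, $\xi=\max|\hat U-U|$ satisfies $\mathbb E\xi\le\sqrt{2\log(2|\mathcal H|^3)/m}$.

Let $\hat h$ minimize $\max_\varphi|\hat U(\varphi,h)|$, and let $h^*$ minimize $\operatorname{err}_p$ over $\mathcal H$. With $\varphi=\varphi_{\hat h,h^*}$,

$$\mathbb E_{\pi_p}W_1(\hat h,h^*)=U(\varphi,\hat h)-U(\varphi,h^*)\le2\operatorname{err}_p(h^*)+2\xi.$$

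Thus $\operatorname{err}_p(\hat h)\le3\varepsilon/4+2\xi$, and $m=\lceil C\varepsilon^{-2}\log(2|\mathcal H|)\rceil$ suffices. Finally, $\Phi_{\varepsilon/4}+\log(1/\varepsilon)\le C\Phi_\varepsilon$. ∎

**Proof of Theorem 2(a).** Put $\chi(i,j)=\prod_{l=i}^{j-1}(1+L/l)\le e^L(j/i)^L$. If $u=\Gamma v$, its partial sums obey $U_j=(1+\frac L{j-1})U_{j-1}+v_j$ for $j\ge2$. Therefore

$$\sum_{l\le j}(\Gamma v)_l=\sum_{i\le j}v_i\,\chi(i,j).$$

Let $v$ be the $i$th unit vector, with $i\le k$. Then $u_i=1$, and $u_j=\frac L{j-1}\chi(i,j-1)$ for $j>i$. Applying the identity again gives

$$\sum_{j\le k}(\Gamma u)_j=\sum_{j=i}^ku_j\,\chi(j,k)\le\chi(i,k)\big(1+L+L\log(k/i)\big).$$

Since $u\le\Gamma u$, the last coordinate $(\Gamma u)_n$ is at most $2L/k$ times this sum. Consequently

$$\alpha_i\le\frac{C_L}k\Big(\frac ki\Big)^L\Big(1+\log\frac ki\Big)\quad(i\le k),\qquad\alpha_n=1.$$

For $L<1$ this gives $\|\alpha\|_1\le C_L$, and for $L=1$ it gives $\|\alpha\|_1\le C\log^2k$. In both cases use $I_\varepsilon\le\|\alpha\|_1/\varepsilon$. For $L>1$, put $\lambda=C_Lk^{L-1}\varepsilon^{-1}\log k$. Then

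$$I_\varepsilon\le1+\int_0^\infty\min\{1,\lambda x^{-L}\}\,dx=1+\frac L{L-1}\lambda^{1/L}.$$

In all cases $I_\varepsilon\le C_L\Lambda_\varepsilon\log^2k$ and $\log\|\alpha\|_1\le C_L\log k$. Corollary 1 gives both claims. ∎

**The hard decoders.** Let $N=k^{12}$ and $B=k^6$. The vocabulary consists of a center $*$ and the following leaves:

- *ordinary tokens* $(x,y)\in[N]\times\{0,1\}$;
- *markers* $(-i,y)$, for $i\in[k]$ and $y\in\{0,1\}$.

Distinct leaves are at distance $1$, and each leaf is at distance $1/2$ from $*$. Thus

$$W_1(\nu,\nu')=\frac12\sum_{a\ne*}|\nu(a)-\nu'(a)|.\tag{11}$$

A *codeword* is a list of $B$ independent uniform ordinary tokens. Fix an integer $H\in[1,k]$, and draw independent codewords $O_u=(o_{u,1},\dots,o_{u,B})$ for $u\in\{0,1\}^H$. Let $\nu_u$ be the empirical measure of $O_u$. Let $E_u$ consist of the entries of $O_u$ and the markers $(-i,u_i)$ for $i\le H$. Define the margin

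$$\gamma_u(\rho)=\Big(\rho(E_u)-\max_{v\ne u}\rho(E_v)\Big)_+.$$

At most one margin is positive. For every choice of codewords,

$$\sum_u|\gamma_u(\rho)-\gamma_u(\rho')|\le2W_1(\rho,\rho').\tag{12}$$

Indeed, by (11) each map $\rho\mapsto\rho(E_u)-\rho(E_v)$ is $2$-Lipschitz, and hence so is each $\gamma_u$. This proves (12) when only one index contributes. Otherwise $\gamma_u(\rho)>0$ and $\gamma_v(\rho')>0$ for some $u\ne v$. The sum is then at most $(\rho-\rho')(E_u)-(\rho-\rho')(E_v)\le2W_1(\rho,\rho')$.

For $L\ge1$ define a decoder as follows. For $j\le H$, the kernel $p_j$ is uniform on $\{(-j,0),(-j,1)\}$. For $H\le j\le k$, the kernel $p_{j+1}$ gives weight $\min\{1,L\gamma_u(\hat\rho_j)\}$ to each $\nu_u$, and puts the remaining mass at $*$. By (11) and (12), every kernel is $L$-Lipschitz in the empirical measure.

We compare this decoder with an *ideal process*. Draw $u$ uniformly, and draw independent uniform indices $J_1,\dots,J_n\in[B]$. Emit the $H$ markers of $u$ and set $G_H=1$. For $j\ge H$ put

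$$\theta_j=\min\{1,LG_j/j\}.$$

With probability $\theta_j$, emit $o_{u,J_{j+1}}$ and set $G_{j+1}=G_j+1$. Otherwise emit $*$ and set $G_{j+1}=G_j$. The sequence $(G_j)$ is independent of $u$, the indices and the codewords.

Let $\mathcal E$ be the event that the indices are distinct and that, for every $v\ne u$, fewer than $\|u-v\|_1$ of the $n$ tokens $o_{u,J_j}$ lie in $E_v$.

**Lemma 4.** *We have $\Pr(\mathcal E^c)\le3k^{-4}$. The decoder can be coupled with the ideal process so that on $\mathcal E$ they coincide and $\gamma_u(\hat\rho_j)=G_j/j$ for $H\le j\le k$.*

*Proof.* Two indices coincide with probability at most $k^2/B=k^{-4}$. Given distinct indices and $O_v$, the $n$ tokens are independent, and each lies in $E_v$ with probability at most $B/(2N)$. At most $H^h$ strings are at distance $h$ from $u$. The second condition therefore fails with probability at most $\sum_{h\ge1}(HnB/(2N))^h\le2k^{-4}$.

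On $\mathcal E$, the first $j$ ideal tokens include $H+G_j-1$ tokens in $E_u$. They include at most $H-1$ tokens in any other $E_v$, with equality when $\|u-v\|_1=1$. So the margin is $G_j/j$. Drive the decoder with the same markers, indices and uniform variables, and conclude by induction on $j$. ∎

**Lemma 5 (Amplification).** *For $L\ge1$, $H\le j\le k$ and $\tau\in(0,1]$,*

$$\Pr(\theta_j<\tau)\le2\sqrt{\tau j\,(H/j)^L}.$$

*Proof.* Let $\phi(g)=\prod_{i=1}^{g-1}(1-\frac1{2i})=4^{1-g}\binom{2g-2}{g-1}$, so that $\phi(g)\ge1/(2\sqrt g)$. If $\theta_l<1$, then

$$\mathbb E[\phi(G_{l+1})\mid G_l]=\phi(G_l)\Big(1-\frac{LG_l}{l}\cdot\frac1{2G_l}\Big)\le\phi(G_l)\,e^{-L/(2l)}.$$

If $\theta_l=1$, then $\theta_{l+1}=1$, because $L\ge1$. Hence $\mathbb E[\phi(G_j)\mathbf 1\{\theta_j<1\}]\le(H/j)^{L/2}$. On the event $\theta_j<\tau$ we have $\theta_j<1$ and $G_j<\tau j$. Markov's inequality finishes the proof. ∎

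**Lemma 6 (Unseen codewords).** *Let $S$ be a random variable of entropy at most $mk^7$, where $m\le2^Hk^{-15}$. Let $u$ be uniform and independent of $S$ and the codewords jointly. Then the law of $(u,S,O_u)$ is within total variation distance $k^{-4}$ of the law of $(u,S,O')$, where $O'$ is an independent codeword.*

*Proof.* The codewords are independent, so their mutual informations with $S$ sum to at most the entropy of $S$. The average is therefore at most $k^{-8}$. Apply Pinsker's inequality and Jensen's inequality. ∎

For large $k$, the entropy condition holds when $S$ consists of $m$ documents or of $m$ codewords. We always condition on any internal randomness of the learner.

**Proof of Theorem 2(b).** In each of two cases we choose $H\ge c_L\Lambda_\varepsilon-1$ and show that $m\le2^Hk^{-15}$ documents do not suffice. This proves the claim. If the choice gives $H=0$, there is nothing to prove.

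*Case $L\ge1$.* Take $H=\lfloor k(256\varepsilon k)^{-1/L}\rfloor$. Lemma 5 with $\tau=16\varepsilon$ gives $\Pr(\theta_k\ge16\varepsilon)\ge1/2$, so $\mathbb E\theta_k\ge8\varepsilon$.

Let $\hat h$ be the learned kernel, and let $Z$ be an ideal test document. Let $U$ be the set of entries of $O_u$ whose indices lie outside $\{J_1,\dots,J_k\}$. On $\mathcal E$, the true next-token distribution gives $U$ mass at least $\theta_k-k/B$. By (11), the error on $\mathcal E$ is at least

$$\tfrac12\big(\theta_k-k/B-\hat h(Z_{\le k})(U)\big).$$

If $O_u$ were independent of the training data, the entries defining $U$ would be independent of everything the learner sees. The mean of $\hat h(Z_{\le k})(U)$ would then be at most $B/(2N)$. By Lemma 6, its actual mean is at most $B/(2N)+k^{-4}$.

Using Lemma 4, the expected error averaged over the codewords is at least $4\varepsilon-Ck^{-4}>\varepsilon$. Some choice of codewords therefore defeats the learner.

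*Case $L<1$.* Take $H=\lfloor L/(16\varepsilon)\rfloor$. Let $p_j$ be uniform on $\{(-j,0),(-j,1)\}$ for every $j\le k$. Form $\lfloor k/H\rfloor$ disjoint blocks of $H$ positions, and give each block its own $2^H$ independent codewords. Whenever a block contains the markers of its own positions and spells a string $u$, let $p_n$ give weight $L/k$ to that block's measure $\nu_u$. Put the remaining mass at $*$.

Replacing a leaf of the context by another leaf changes $p_n$ by at most $L/k$ in $W_1$. Exchanging a leaf and $*$ changes it by at most $L/(2k)$. So $p$ is $L$-regular.

Let $U$ be the union of the codewords selected by a test document. Its mass under $p_n$ is $(L/k)\lfloor k/H\rfloor\ge L/(2H)\ge8\varepsilon$. The context is independent of the codewords and the training data. Applying Lemma 6 to each block gives $\mathbb E\,\hat h(Z_{\le k})(U)\le k(B/(2N)+k^{-4})$. The averaged error is at least $4\varepsilon-k^{-3}>\varepsilon$. ∎

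### A.3 Proofs of Section 4

**Proof of Theorem 3.** Regard $f\in\mathcal F$ as the function $z\mapsto f(\hat\rho_k(z),x_n)$. By (3), it is $K$-Lipschitz for the cost in (1), so part 2 of Theorem 1 applies. The size of $\mathcal F_0$ is bounded as in the proof of Theorem 2(a).

Let $p$ be the decoder in Assumption 3. Every $f$ has a representative $f_0$ with $\mathbb E_{\pi_p}|f-f_0|\le2K\varepsilon$. The function $|f-f_0|$ is $2K$-Lipschitz for the cost in (1), so

$$\mathcal R_{k,\mathbb P}(f_0)-\mathcal R_{k,\mathbb P}(f)\le\mathbb E_{\pi_{\mathbb P}}|f-f_0|\le2K(\varepsilon+\delta).$$

By Hoeffding's lemma, the expected largest deviation of the empirical risk over $\mathcal F_0$ is at most $\sqrt{\log(2|\mathcal F_0|)/(2m)}$. Empirical risk minimization loses at most twice this amount. ∎

**Proof of Theorem 4.** Use the vocabulary and codewords above. Give $*$ the label $1/2$ and an input also denoted by $*$. Give $\mathcal X$ the star metric, with $*$ at distance $1/2$ from all other inputs. Let $\mathbb P$ be uniform over the tasks $\nu_u$. A test document from $\pi_{\mathbb P}$ is $(o_{u,J_1},\dots,o_{u,J_n})$. Suppose that $H\le k/4$ and $m\le2^Hk^{-15}$.

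*A good regular predictor exists.* Put

$$\psi_u(x)=\tfrac12\big(\mathbf 1\{(x,1)\in E_u\}-\mathbf 1\{(x,0)\in E_u\}\big),\qquad f(\rho,x)=\tfrac12+\sum_u\gamma_u(\rho)\psi_u(x).$$

Each $\psi_u$ vanishes at $*$ and is bounded by $1/2$, so it is $1$-Lipschitz. By (12), $f$ satisfies (3) with $K=1$.

On $\mathcal E$, the test context has $\gamma_u(\hat\rho_k)\ge1-H/k$. The token $(X_n,1-Y_n)$ lies in $E_u$ with probability at most $B/(2N)$, and otherwise $\psi_u(X_n)=Y_n-1/2$. Averaged over the codewords, the risk of $f$ is at most $H/(2k)+Ck^{-4}$.

*The learner cannot find it.* Suppose that $O_u$ were independent of the training tasks and that $J_n\notin\{J_1,\dots,J_k\}$. Then $Y_n$ would be a fair bit independent of the training tasks, the context and $X_n$. By Lemma 6, the averaged risk of the learner is at least $1/2-Ck^{-4}$. Its averaged excess risk is therefore at least

$$3/8-Ck^{-4}.\tag{13}$$

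Taking $H=\lfloor k/4\rfloor$ proves (b).

*Verifying Assumption 3.* For (a), take

$$j=\lfloor\delta k/4\rfloor,\qquad H=\big\lfloor(\delta/16)^{2/L}\,j^{1-1/L}\big\rfloor.$$

Lemma 5 gives $\Pr(\theta_j<1)\le\delta/8$. On $\mathcal E\cap\{\theta_j=1\}$, the document of the hard decoder $p$ agrees with $(o_{u,J_1},\dots,o_{u,J_n})$ at every position after $j$. The cost in (1) is at most $2$, so for fixed codewords,

$$\mathcal W(\pi_{\mathbb P},\pi_p)\le\frac jk+\frac\delta4+2\Pr(\mathcal E^c\mid\text{codewords}).$$

By Lemma 4 and Markov's inequality, this is at most $\delta$ except on a set of codewords of probability at most $12k^{-4}/\delta$. Excess risks are at most $1$, so discarding that set lowers (13) by $o(1)$. Some remaining $\mathbb P$ has excess risk at least $1/4$. Since $L>1$, we have $\log(2^Hk^{-15})\ge c_{L,\delta}k^{1-1/L}$ for large $k$. ∎

### A.4 Proofs of Section 5

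**Proof of Proposition 1.** For a context $z$, let $\tau(z)$ assign to each input that occurs in $z$ the label of its first occurrence. Define $p_j(z)$ by drawing $x$ uniformly and then drawing a Bernoulli label with mean $\mathbb E[g(x)\mid\tau(z)]$. Full support makes this well defined for every context. On consistent contexts it is the posterior predictive, so $\pi_p=\pi_{\mathbb P}$.

Changing one token changes $\tau(z)$ at no more than two inputs. Switching the label of one input changes the vector of conditional means by at most $\kappa$ in $\ell^1$. The same bound holds for adding or removing a label, because the vector without the label is a convex combination of the two vectors with it. Hence $p$ is $A$-regular with $A_{ji}=2\kappa/N$ for $i<j$.

Row $j$ of $\Gamma$ sums to $(1+2\kappa/N)^{j-1}\le e^{2\kappa\beta}$. Thus $\|\alpha\|_1\le2e^{4\kappa\beta}$ and $I_\varepsilon\le2e^{4\kappa\beta}/\varepsilon$. The discrete case of Corollary 1 gives the result. ∎
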